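\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2cm, includefoot]{geometry}

\newcommand{\I}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}

\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}
\numberwithin{thm}{section}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\begin{document}
\title{Super-resolution cryo-EM: three moments square the resolution for generic Fourier-shell volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far single-particle cryo-EM can go beyond the resolution of its detector. The volume is represented on $S$ Fourier shells, and its projections, taken at unknown uniform orientations about a fixed center, are sampled on an $L\times L$ grid. The Nyquist limit corresponds to about $L/2$ shells. We prove that the limit of identifiability is $L^2$ shells, for almost every center and pixel size, when the angular bandlimit is at most $(L^2-14)/24$ and is attained on at least six shells. If $S<L^2$, the first three moments of the aliased images determine a generic volume up to rotation and reflection, without a prior. The number of images needed scales as $1/\mathrm{SNR}^3$, as it does for fully resolved images. If $S>L^2$, recovery is impossible even from noiseless images with known orientations. Thus $L^2$ pixels identify order $L^6$ coefficients, the largest order possible for three moments. For a symmetrically centered grid and non-resonant shells, the limit has order $L^2/\sqrt{\log L}$. The proof combines invariant theory with the algebraic independence of Bessel functions. It gives neither an efficient algorithm nor bounds on conditioning.
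\end{abstract}

\section{Introduction}

\paragraph{Model.}
We consider the recovery of a 3-D volume from noisy and coarsely sampled tomographic projections whose orientations are unknown. As in~\cite{bandeira2023,balanov2026}, the Fourier transform of the volume is discretized on $S$ concentric spheres, called shells, with distinct radii $\kappa_1,\ldots,\kappa_S>0$. Let $\HH_\ell$ be the space of complex spherical harmonics of degree $\ell$, and let $\HH_{\le B}=\HH_0\oplus\cdots\oplus\HH_B$. A volume is a tuple
\[
x=(x_1,\ldots,x_S),\qquad x_s\in\HH_{\le B_s},\qquad x_s(-\omega)=\overline{x_s(\omega)}.
\]
Volumes form a real vector space $V$ of dimension $D=\sum_s(B_s+1)^2$. Throughout the paper we assume that the largest angular bandlimit $B$ is attained on at least six shells, which we list first:
\begin{equation}\label{eq:standing}
B_1=\cdots=B_6=B\ge2,\qquad 1\le B_s\le B\quad\text{for all }s.
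\end{equation}

Write $\omega_\phi=(\cos\phi,\sin\phi,0)$. By the Fourier slice theorem, the projection at orientation $g\in SO(3)$ is the real image
\begin{equation}\label{eq:image}
I_{g,x}(v)=\sum_{s=1}^S\frac1{2\pi}\int_0^{2\pi}x_s(g\omega_\phi)\,e^{\I\kappa_s\omega_\phi\cdot v}\,d\phi,\qquad v\in\R^2 .
\end{equation}
Radial quadrature weights, and any fixed radial transfer function that does not vanish on the shells, are absorbed into $x$. A detector is a known finite set $U\subset\R^2$ of pixels together with a known pixel size $a>0$. The data are $N$ independent copies of
\begin{equation}\label{eq:model}
y=\big(I_{g,x}(au)\big)_{u\in U}+\varepsilon,\qquad g\sim\mathrm{Haar}(SO(3)),\qquad\varepsilon\sim\mathcal N(0,\sigma^2I).
\end{equation}
The main example is the square detector $U=\{1,\ldots,L\}^2-c$, where $c\in\R^2$ is the position of the center of rotation relative to the grid. The law of $y$ does not change when $x$ is rotated or reflected, so the target is the orbit $O(3)x$.

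\paragraph{Connection with sampling theory.}
For a particle that fills a field of view of width $La$, the usual radial spacing is $\Delta=2\pi/(La)$, and the shell of radius $s\Delta$ calls for an angular bandlimit of about $\pi s$. The Nyquist frequency $\pi/a$ is therefore reached after $L/2$ shells, which carry order $L^3$ coefficients. All further shells are aliased. Each pixel records a single number in which every shell is mixed, and the Fourier coefficients of an image can no longer be computed from its samples.

\paragraph{Super-resolution.}
Bendory, Jaffe, Leeb, Sharon and Singer~\cite{bendory2022} analyzed a one-dimensional analogue of~\eqref{eq:model}, with cyclic shifts in place of rotations. They found that $L$ samples per observation can identify a signal of length of order $L^2$. Their theorem rests on a computer verification for $L\le192$, and it needs a prior to choose among signals with equal likelihood. Their motivation was cryo-EM, and they left open whether a 3-D reconstruction can be finer than the detector that recorded the images.

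There is empirical evidence that it can, both on simulated data~\cite{chen2018} and in experiments that use sub-pixel information from the camera~\cite{feathers2019}. Algorithms with learned priors have been proposed for shifted 2-D images~\cite{shani2022}. To our knowledge, the existing identifiability theorems for cryo-EM assume either fully resolved images~\cite{fan2024,balanov2026} or a sparse molecule and sufficiently fine pixels~\cite{bendory2023}.

\paragraph{Main contributions.}
We answer the question of~\cite{bendory2022} for the model~\eqref{eq:model} and locate the limit of resolution to within one shell. Section~\ref{sec:analysis} contains the precise statements, which allow detectors of any shape.

\begin{thm}[informal]
Fix shells that satisfy~\eqref{eq:standing} with $B\le(L^2-14)/24$. For the $L\times L$ detector, almost every center $c$, and every pixel size $a$ outside a discrete set, the following hold.
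\begin{enumerate}
\item If $S<L^2$, the first three moments of $y$ determine the orbit of a generic volume. As $\sigma\to\infty$, the condition $N/\sigma^6\to\infty$ is necessary and sufficient for consistent estimation.
\item If $S=L^2$, these moments determine a generic volume up to finitely many orbits.
\item If $S>L^2$, no volume is identifiable, even without noise and with known orientations.
\end{enumerate}
\end{thm}

For example, take $\kappa_s=s\Delta$, $B_s=\lceil\pi S\rceil$ and $S\approx L^2/(24\pi)$, with $a\Delta$ as close to $2\pi/L$ as desired. The recovered frequencies then exceed the Nyquist frequency by a factor of about $L/(12\pi)$, both radially and in angle. At its largest, the theorem identifies $D\sim L^6/576$ coefficients. The first three moments have only $\binom{L^2+3}{3}-1\sim L^6/6$ entries, so this order cannot be improved.

For a general detector, the role of $L^2$ is played by the number of distinct distances from the center to the pixels. For a symmetrically centered grid this is a count of sums of two squares, and it has order $L^2/\sqrt{\log L}$. In Section~\ref{sec:ext} we show that the threshold is again $L^2$, for every center, every pixel size and arbitrary linearly independent bandlimited radial profiles, if the pixels integrate the image against a generic response function. We also prove recovery up to finitely many orbits under random in-plane shifts of known law and almost every amplitude.

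\paragraph{Outline of the argument.}
A circle of pixels sees a shell through a sequence of Bessel values, and the first two values determine the rest. By a theorem of Siegel and Kolchin, these initial values are algebraically independent as functions of the pixel size. For algebraic purposes we may therefore treat them as free parameters and decide which circle sees which shell. We use at most half of the circles to resolve six shells completely. Against these six references, a single pixel reveals two further shells in all degrees $\ell\ge2$. This leaves finitely many candidate orbits. If there is one circle to spare, a false candidate cannot depend on the parameters of any single circle. It must then match the moments of fully resolved images, and these separate generic orbits.

\paragraph{Remark on terminology and notation.}
A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial. We write $V_\C=\bigoplus_s\HH_{\le B_s}$ for the complexification of $V$, on which $O(3,\C)$ acts. In complex spaces, ``dense'' refers to the Zariski topology. The component of $F\in\HH_{\le B}$ of degree $\ell$ is $F^{(\ell)}$. We put $(F,H)=\int_{S^2}FH$, with normalized measure and without conjugation. Likewise, functions $f,f'$ on $SO(3)$ are called orthogonal if $\E ff'=0$. A pixel $u\ne0$ has polar coordinates $(\rho_u,\alpha_u)$.

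\section{Background on cryo-EM and invariants}\label{sec:background}

The use of moments in cryo-EM goes back to Kam~\cite{kam1980}. At high noise, the sample complexity of orbit recovery is governed by the first order at which the moments separate orbits~\cite{perry2019,bandeira2020,bandeira2023}. For fully resolved images, Fan et al.~\cite{fan2024} proved that three moments determine a generic volume up to finitely many orbits, as conjectured in~\cite{bandeira2023}. Balanov et al.~\cite{balanov2026} proved uniqueness constructively, assuming that degree $\ell$ is carried by at least three more shells than degree $\ell+2$. Both proofs march upward in the harmonic degree. We use the same device for our six reference shells, together with the use of extremal planar frequencies from~\cite{balanov2026}.

For $F\in\HH_{\le B}$, the $m$-th \emph{mode} of $F$ is the function on $SO(3)$ given by
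\[
F[m](g)=\frac1{2\pi}\int_0^{2\pi}F(g\omega_\phi)e^{-\I m\phi}\,d\phi .
\]
Call a pair $(\ell,m)$ \emph{allowed} if $|m|\le\ell$ and $\ell-m$ is even. These are the pairs for which $Y_\ell^m$ does not vanish on the equator. We need two standard facts; see, for instance, \cite[Section~2]{balanov2026}.
\begin{itemize}
\item[(P1)] On $\HH_\ell$, the map $F\mapsto F[m]$ is injective if $(\ell,m)$ is allowed and is zero otherwise. The mean of $F[m]$ is $F^{(0)}$ if $m=0$ and is zero otherwise. For $F\in\HH_\ell$ and $H\in\HH_{\ell'}$, the moment $\E F[m]H[m']$ vanishes unless $\ell=\ell'$ and $m+m'=0$. In that case, if $(\ell,m)$ is allowed, it is a fixed nonzero multiple of $(F,H)$. Moreover, with $P_\ell$ the Legendre polynomials, all $F,H\in\HH_{\le B}$ satisfy
\begin{equation}\label{eq:kam}
\E F(g\omega)H(g\omega')=\sum_\ell P_\ell(\omega\cdot\omega')\,(F^{(\ell)},H^{(\ell)}).
\end{equation}
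\item[(P2)] For $F\in\HH_j$, $G\in\HH_k$ and $H\in\HH_\ell$, the moment $\E F[p]G[q]H[m]$ vanishes unless $p+q+m=0$ and $\ell\le j+k$. If $p+q+m=0$, $\ell=j+k$, and $(j,p)$, $(k,q)$ are allowed, it is a fixed nonzero multiple of $(FG,H)$.
\end{itemize}
The last assertion holds because no Clebsch--Gordan coefficient of the top component $\HH_{j+k}\subset\HH_j\otimes\HH_k$ with matching weights is zero.

Two moment maps will appear. The \emph{resolved moments} $\Psi(x)$ are the expectations of all products of one, two or three modes $x_s[m]$. The \emph{pixel moments} $\Phi(x)$ are the expectations of all products of one, two or three of the functions $g\mapsto I_{g,x}(au)$, $u\in U$. Only $\Phi$ is observable: since $\sigma$ is known, it is equivalent to the first three moments of $y$. Both maps are polynomial and $O(3)$-invariant, because the reflection in the equatorial plane fixes every $\omega_\phi$. They extend to $O(3,\C)$-invariant maps on $V_\C$.

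\section{Analysis}\label{sec:analysis}

Let $\RR=\{\rho_u:u\in U\setminus\{0\}\}$. We refer to an element of $\RR$, and to the pixels at that distance from the center, as a \emph{circle}. Three numbers describe the detector:
\begin{itemize}
\item $R=|\RR|$, the number of circles;
\item $A$, the number of distinct directions $\alpha_u$;
\item $\mu$, the largest number of pixels on one circle.
\end{itemize}
The first theorem shows that $R$ is an absolute limit.

\begin{thm}\label{thm:limit}
If $S>R$, then for every $a>0$ there is a nonzero $h\in V$ such that $I_{g,h}(au)=0$ for all $g\in SO(3)$ and $u\in U$. Hence, for every $x$, the volumes $x+th$, $t\in\R$, give identical data and lie in infinitely many orbits.
\end{thm}

Our main result is that three moments reach this limit.

\begin{thm}\label{thm:main}
Assume~\eqref{eq:standing}, $S\le R$, and
\begin{equation}\label{eq:angular}
24B+14\mu\le A .
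\end{equation}
Assume also that the shells are non-resonant, meaning that the $SR$ numbers $\kappa_s\rho$, with $1\le s\le S$ and $\rho\in\RR$, are distinct. Then for every $a$ outside a closed discrete subset of $(0,\infty)$, a generic $x\in V$ has the following properties.
\begin{enumerate}
\item The Jacobian of $\Phi$ at $x$ has rank $D-3$, and $\{x'\in V:\Phi(x')=\Phi(x)\}$ is a finite union of $O(3)$-orbits.
\item If $S<R$, this set is the single orbit $O(3)x$.
\end{enumerate}
\end{thm}

The next statement evaluates the hypotheses for the square detector.

\begin{prop}\label{prop:square}
Let $U=\{1,\ldots,L\}^2-c$.
\begin{enumerate}
\item Given the shells, for almost every $c$ they are non-resonant, $R=A=L^2$ and $\mu=1$. Condition~\eqref{eq:angular} then reads $B\le(L^2-14)/24$.
\item For every $c$, condition~\eqref{eq:angular} holds if $B\le L^2/384-7L/6$.
\item If $c$ is the center of symmetry of the grid, then $R\asymp L^2/\sqrt{\log L}$. The shells are then non-resonant if no ratio $\kappa_s^2/\kappa_{s'}^2$ with $s\neq s'$ is rational.
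\end{enumerate}
\end{prop}

Finally, aliasing does not change the dependence of the sample complexity on the noise. Let $d(x',x)=\min_{\gamma\in O(3)}\|\gamma x'-x\|$, where the norm is the $L^2$ norm on the shells.

\begin{thm}\label{thm:sample}
In the setting of Theorem~\ref{thm:main}, let $S<R$ and let $a$ be outside the exceptional set. There is an estimator $\hat x$ such that, for generic $x$ and all $\sigma\ge1$,
\[
\E\, d(\hat x,x)^2\le C\sigma^6/N .
\]
Conversely, let $\tilde x$ be obtained from a generic $x$ by negating all components of degree two. Then $\tilde x\notin O(3)x$, and the two error probabilities of any test between $x$ and $\tilde x$ sum to at least $\frac12\exp(-CN/\sigma^6)$. The constant $C$ depends on $x$, the shells and the detector, but not on $\sigma$ or $N$.
\end{thm}

\subsection{Aliasing and the limit of resolution}

The Jacobi--Anger expansion turns~\eqref{eq:image} into
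\begin{equation}\label{eq:bessel}
I_{g,x}(au)=\sum_{s=1}^S\sum_{|m|\le B}\I^{|m|}J_{|m|}(a\kappa_s\rho_u)\,e^{\I m\alpha_u}\,x_s[m](g),
\end{equation}
where $J_m$ is the Bessel function of the first kind. A pixel at the origin, if there is one, sees only $m=0$.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Since $S>R$, some nonzero $\lambda\in\R^S$ satisfies $\sum_s\lambda_sJ_1(a\kappa_s\rho)=0$ for all $\rho\in\RR$. Put $h_s(\omega)=\I\lambda_s\omega_3$. This volume has only the modes $m=\pm1$, and~\eqref{eq:bessel} vanishes at every pixel.
\end{proof}

In the proof of Theorem~\ref{thm:main} we discard the pixel at the origin, since additional moments can only help.

\subsection{Reduction to a detector with free parameters}\label{sec:free}

We embed~\eqref{eq:bessel} in an algebraic family. Take $w\in\C$, and for each circle $\rho$ and shell $s$ take $\theta_{\rho,s}\in\C^2$. Define
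\begin{equation}\label{eq:recurrence}
\big(b_0^{\rho,s},b_1^{\rho,s}\big)=\theta_{\rho,s},\qquad b_{m+1}^{\rho,s}=b_{m-1}^{\rho,s}+\frac{2\I mw}{\kappa_s\rho}\,b_m^{\rho,s}\quad(m\ge1),
\end{equation}
and
\begin{equation}\label{eq:free}
f_u(x)=\sum_{s=1}^S\sum_{|m|\le B}b_{|m|}^{\rho_u,s}\,e^{\I m\alpha_u}\,x_s[m].
\end{equation}
Let $\Phi_{w,\theta}(x)$ collect the moments of order at most three of the functions $f_u(x)$. It is polynomial in $(w,\theta,x)$. By the three-term recurrence for Bessel functions, the physical detector corresponds to
\begin{equation}\label{eq:curve}
w=1/a,\qquad\theta_{\rho,s}=\big(J_0(a\kappa_s\rho),\ \I J_1(a\kappa_s\rho)\big).
\end{equation}
Although~\eqref{eq:curve} is only a curve, for non-resonant shells no nonzero polynomial vanishes on it. This follows from a classical theorem, whose derivation we recall in Appendix~\ref{app:bessel}.

\begin{lemma}[Siegel~\cite{siegel1929}, Kolchin~\cite{kolchin1968}]\label{lem:siegel}
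If $\xi_1,\ldots,\xi_k$ are distinct positive numbers, the $2k$ functions $J_0(\xi_jz)$, $J_1(\xi_jz)$ are algebraically independent over $\C(z)$.
\end{lemma}

Fix a shell $s$ and $2B+1$ pixels with distinct directions, and set $\theta_{\rho,s}=(1,1)$ on their circles. The determinant of the square matrix
\begin{equation}\label{eq:vandermonde}
\big(b_{|m|}^{\rho_u,s}e^{\I m\alpha_u}\big)_{u,\ |m|\le B}
\end{equation}
is a polynomial in $w$. At $w=0$ all the $b$'s equal one, and it is a nonzero multiple of a Vandermonde determinant with distinct nodes. We call $w$ \emph{admissible} if $w\ne0$ and all the matrices~\eqref{eq:vandermonde} are invertible. Only finitely many $w$ are not admissible.

\subsection{Identifying a finite set of orbits}

We say that $x$ \emph{has a frame} if $x_1^{(1)},x_2^{(1)},x_3^{(1)}$ form a basis of $\HH_1$. The stabilizer of such an $x$ in $O(3,\C)$ is trivial. Given an invariant polynomial map, we call $x$ \emph{regular} if it has a frame and the kernel of the Jacobian at $x$ is the three-dimensional tangent space of its orbit. The following lemma is a form of the Jacobian criterion of~\cite{bandeira2023} that controls the entire fiber. It applies to any space of volumes with at least three shells.

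\begin{lemma}\label{lem:fiber}
Let $\Theta$ be a finite-dimensional complex vector space, and let $M_\theta(x)$ be polynomial in $(\theta,x)\in\Theta\times V_\C$ and $O(3,\C)$-invariant in $x$. Suppose that some $M_\theta$ has a regular point. Then, for generic $(\theta,x)$, every point of the fiber $\{x':M_\theta(x')=M_\theta(x)\}$ is regular. A fiber of regular points is a finite union of orbits.
\end{lemma}

\begin{proof}
The pairs $(\theta,x)$ that are not regular form a proper closed invariant set $Y$. Each irreducible component of $Y$ is invariant under the connected group $SO(3,\C)$. One component is the irreducible hypersurface on which the frame degenerates. At a generic point of it, $x_1^{(1)}$ and $x_2^{(1)}$ span a nondegenerate plane, so the stabilizer is finite. A generic point of any other component has a frame. Thus the generic orbit in every component has dimension three.

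It follows that the map $\tilde M(\theta,x)=(\theta,M_\theta(x))$ sends $Y$ to a set of dimension at most $\dim\Theta+D-4$. The full image of $\tilde M$ has dimension $\dim\Theta+D-3$. Hence the fiber through a generic point avoids $Y$.

A fiber of regular points has dimension three at each of its points. Every orbit in it therefore contains a dense open subset of one of its finitely many components.
\end{proof}

\subsubsection{Reference shells}

The next two lemmas describe what can be learned from a few fully resolved shells. They are proved in Appendix~\ref{app:reference}.

\begin{lemma}\label{lem:reference}
The resolved moment map has a regular point on $(\HH_{\le B})^3$ and on $(\HH_{\le B})^6$. In addition, for generic $F\in(\HH_{\le B})^3$ the linear map
\[
T_F:H\longmapsto\big(\E H[m]F_r[p]F_{r'}[q]\big)_{m,p,q;\ r,r'\le3}
\]
is injective on $\HH_{\le B}$.
\end{lemma}

\begin{lemma}[two shells from one pixel]\label{lem:two}
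Let $k_m,k'_m$, $|m|\le B$, be complex numbers with
\begin{equation}\label{eq:det}
k_{-\ell}\,k'_{2-\ell}-k_{2-\ell}\,k'_{-\ell}\ne0,\qquad2\le\ell\le B .
\end{equation}
Then a generic $F\in(\HH_{\le B})^6$ has the following property. If $H,H'\in\HH_{\le B}$ and the function $\psi=\sum_m(k_mH[m]+k'_mH'[m])$ is orthogonal to all products $F_r[p]F_{r'}[q]$, then $\psi=0$, and $H^{(\ell)}=H'^{(\ell)}=0$ for all $\ell\ge2$.
\end{lemma}

\subsubsection{Dividing the detector}

\begin{lemma}\label{lem:groups}
Assume~\eqref{eq:angular}, and let $\RR'$ be $\RR$ with at most one circle removed. There is a partition $\RR'=\RR_0\cup\RR_1\cup\cdots\cup\RR_6$ such that $|\RR_0|\ge|\RR'|/2$ and each of $\RR_1,\ldots,\RR_6$ carries $2B+1$ pixels with distinct directions.
\end{lemma}

\begin{proof}
Mark one pixel in each direction, and sort the circles of $\RR'$ by decreasing number of marked pixels. The removed circle and the middle circle, if they exist, carry at most $\mu$ marked pixels each. So the first $\lfloor|\RR'|/2\rfloor$ circles carry at least $(A-2\mu)/2\ge6(2B+\mu)$ of them. Go through these circles in order, and close a group as soon as it has at least $2B+1$ marked pixels. A closed group has at most $2B+\mu$, so six groups can be formed. Let $\RR_0$ consist of the other circles of $\RR'$.
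\end{proof}

\subsubsection{The rank of the moment map}

\begin{prop}\label{prop:rank}
Assume~\eqref{eq:standing} and~\eqref{eq:angular}, and let $w$ be admissible. Let $\RR'$ be $\RR$ with at most one circle removed, and suppose that $S\le|\RR'|$. Then, for some $\theta$, the moments of order at most three of the pixels on $\RR'$ have a regular point.
\end{prop}

\begin{proof}
\emph{Step 1: the parameters.} Take the partition of Lemma~\ref{lem:groups}. Shells $1,\ldots,6$ are the \emph{reference} shells. Call $\min(S-6,|\RR_0|)$ of the other shells \emph{primary}, and the rest \emph{secondary}. Since $|\RR_0|\ge S/2$, there are no more secondary shells than primary ones. Since $S\le|\RR'|$, their number is also at most $\sum_{r=1}^6(|\RR_r|-1)$. We can therefore make the following assignments.
\begin{itemize}
\item Every circle of $\RR_r$, $1\le r\le6$, sees shell $r$ with parameter $(1,1)$. One circle in each of these groups is declared \emph{clean} and sees nothing else.
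\item Each secondary shell is seen, with parameter $(1,1)$, by one circle of $\RR_1\cup\cdots\cup\RR_6$ that is not clean. Different secondary shells use different circles.
\item Each primary shell is seen by its own circle of $\RR_0$, which we call a \emph{main} circle. Each secondary shell is also seen by one main circle, and different secondary shells use different main circles. These parameters are generic.
\end{itemize}
All other $\theta_{\rho,s}$ are zero.

Choose one pixel on each main circle. Let $k_m$ and $k'_m$ be the coefficients in~\eqref{eq:free} with which it sees its primary and its secondary shell. If it has no secondary shell, let $k'$ be a generic sequence. The recurrence~\eqref{eq:recurrence} can be run backward, and for $\ell\ge2$ the difference $b_\ell-b_{\ell-2}$ is a nonzero multiple of $b_{\ell-1}$, because $w\neq0$. Hence $\theta_{\rho,s}\mapsto(b_{\ell-2},b_\ell)$ is a linear isomorphism. For generic parameters, therefore, \eqref{eq:det} holds and $k_0,k_{\pm1}\ne0$.

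Let $x=(F_1,\ldots,F_6,0,\ldots,0)$, where $F$ is regular for the resolved moments and satisfies Lemma~\ref{lem:two} for every chosen pixel. Let $h\in V_\C$ lie in the kernel of the Jacobian at $x$. Write $f_u=f_u(x)$ and $\dot f_u=f_u(h)$. We must show that $h$ is an infinitesimal rotation of $x$.

\emph{Step 2: degrees $\ell\ge2$.} Since $w$ is admissible, the functions $f_u$ with $u$ on $\RR_r$ span all the modes $F_r[m]$. A chosen pixel $u$ on a main circle has $f_u=0$. Differentiating the third moments that involve $u$ and two reference pixels gives
\[
\E\,\dot f_u\,F_r[p]F_{r'}[q]=0\qquad\text{for all }r,r',p,q .
\]
By Lemma~\ref{lem:two},
\begin{equation}\label{eq:mainzero}
\dot f_u=0\ \text{ for every chosen pixel }u,\qquad h_s^{(\ell)}=0\ \text{ for all }s>6,\ \ell\ge2 .
\end{equation}

\emph{Step 3: the secondary shells.} The derivative of the first moment on the clean circle of $\RR_r$ is $h_r^{(0)}$. On a circle of $\RR_r$ that sees a secondary shell $s$, it is $h_r^{(0)}+h_s^{(0)}$. So $h_s^{(0)}=0$. For a pixel $u$ on $\RR_r$ we now have
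\begin{equation}\label{eq:pair}
f_u=\sum_mk_{u,m}F_r[m],\qquad\dot f_u=\sum_mk_{u,m}h_r[m]+\eta_u,\qquad\eta_u=e^{\I\alpha_u}v_u[1]+e^{-\I\alpha_u}v_u[-1].
\end{equation}
Here $k_{u,m}=b_{|m|}^{\rho_u,r}e^{\I m\alpha_u}$, so that $k_{u,\pm1}=e^{\pm\I\alpha_u}$. The vector $v_u\in\HH_1$ equals $h_s^{(1)}$ if the circle of $u$ sees the secondary shell $s$, and is zero if it sees none.

Let $\mathcal E=\HH_1[1]\oplus\HH_1[-1]$. Since $F$ has a frame, (P1) shows that an element of $\mathcal E$ orthogonal to all $F_{r'}[\pm1]$ is zero. Let $\mathcal P$ be the span of the pairs $(f_u,\dot f_u)$ over the pixels on $\RR_1\cup\cdots\cup\RR_6$. Differentiating the second moments gives
\begin{equation}\label{eq:second}
\E(\dot ff'+f\dot f')=0\qquad\text{for all }(f,\dot f),(f',\dot f')\in\mathcal P .
\end{equation}
Inverting~\eqref{eq:vandermonde}, we find that $\mathcal P$ contains pairs $(F_r[m],\,h_r[m]+\eta_{r,m})$ with $\eta_{r,m}\in\mathcal E$. Apply~\eqref{eq:second} to the pairs indexed by $(r,m)$ and $(r',\pm1)$, where $|m|\ne1$. By (P1), the only term that can survive is $\E\,\eta_{r,m}F_{r'}[\pm1]$. Hence $\eta_{r,m}=0$ for $|m|\ne1$.

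Subtracting a combination of these pairs from~\eqref{eq:pair} shows that $\mathcal P$ contains
\[
\big(0,\ \eta_u-e^{\I\alpha_u}\eta_{r,1}-e^{-\I\alpha_u}\eta_{r,-1}\big)
\]
for every pixel $u$ on $\RR_r$. By~\eqref{eq:second} the second entry is orthogonal to all $F_{r'}[\pm1]$, so it is zero. Write $\eta_{r,1}=X[1]+X'[-1]$ and $\eta_{r,-1}=Z[1]+Z'[-1]$ with $X,X',Z,Z'\in\HH_1$. Comparing modes gives
\[
v_u=X+e^{-2\I\alpha_u}Z=e^{2\I\alpha_u}X'+Z' .
\]
The group $\RR_r$ has at least five directions, so $e^{2\I\alpha_u}$ takes at least three values. The second equality is a quadratic equation in $e^{2\I\alpha_u}$, and therefore $Z=X'=0$. Thus $v_u$ is constant on $\RR_r$. It vanishes on the clean circle, so it vanishes throughout. We conclude that $h_s=0$ for every secondary shell.

\emph{Step 4: conclusion.} On a main circle with primary shell $s$, equation~\eqref{eq:mainzero} now reads $\sum_{|m|\le1}k_mh_s[m]=0$, where $h_s\in\HH_{\le1}$. Since $k_0,k_{\pm1}\ne0$, we get $h_s=0$. So $h$ is supported on the reference shells, and $\mathcal P$ contains all pairs $(F_r[m],h_r[m])$. It follows that $(h_1,\ldots,h_6)$ is in the kernel of the Jacobian of the resolved moments at $F$. As $F$ is regular, $h$ is an infinitesimal rotation.
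\end{proof}

\subsection{Identifying a unique orbit}

A rank computation at special parameters carries over to generic parameters. Uniqueness need not, because extra solutions may escape to infinity under specialization. We obtain it instead from the spare circle. The principle that a little slack turns finiteness into uniqueness is familiar for secant varieties~\cite{casarotti2023}; the mechanism here is different.

\begin{lemma}\label{lem:blocks}
Let $M_\theta(x)$ be polynomial in $(\theta,x)$ and $O(3,\C)$-invariant in $x$, where $\theta=(\theta_1,\ldots,\theta_k)$ ranges over a product of vector spaces. Suppose that, for each $j$, some of the coordinates of $M$ form a map $M^j$ that does not depend on $\theta_j$ and has a regular point for some $\theta$. Then, for generic $(\theta,x)$ and every $x'\in V_\C$,
\[
M_\theta(x')=M_\theta(x)\quad\Longrightarrow\quad M_{\theta'}(x')=M_{\theta'}(x)\ \text{ for all }\theta' .
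\]
\end{lemma}

\begin{proof}
Consider the variety of triples $(\theta,x,x')$ with $M_\theta(x')=M_\theta(x)$. For generic $(\theta,x)$, every such triple lies on an irreducible component $\mathcal Z$ whose projection to $(\theta,x)$ is dominant. Since the conclusion is a closed condition, it suffices to prove it at a generic point of $\mathcal Z$.

At such a point, $\mathcal Z$ is smooth and the projection is a submersion. There is thus a holomorphic section $x'(\theta,x)$ through the point, defined on a product of balls. By Lemma~\ref{lem:fiber}, we may assume that $x'(\theta,x)$ is regular for every $M^j_\theta$. Differentiate the identity
\[
M^j_\theta(x'(\theta,x))=M^j_\theta(x)
\]
with respect to $\theta_j$. Since $M^j$ does not depend on $\theta_j$, the derivative of $x'$ lies in the kernel of the Jacobian of $M^j_\theta$, and so it is tangent to the orbit of $x'$. This holds for every $j$. Consequently, for each fixed $\theta'$, the invariant $M_{\theta'}(x'(\theta,x))$ does not depend on $\theta$. For $\theta'$ in the ball we obtain
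\[
M_{\theta'}(x'(\theta,x))=M_{\theta'}(x'(\theta',x))=M_{\theta'}(x).
\]
The two outer expressions are polynomials in $\theta'$, so they agree for all $\theta'$.
\end{proof}

The last ingredient is uniqueness for fully resolved images. The theorem of~\cite{balanov2026} does not cover all bandlimits permitted by~\eqref{eq:standing}, so we give a proof in Appendix~\ref{app:resolved}.

\begin{prop}\label{prop:resolved}
Assume~\eqref{eq:standing}. For generic $x\in V_\C$, the equality $\Psi(x')=\Psi(x)$ implies $x'\in O(3,\C)x$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an admissible $w$. By Proposition~\ref{prop:rank} and Lemma~\ref{lem:fiber}, for generic $(\theta,x)$ the fiber of $\Phi_{w,\theta}$ through $x$ consists of regular points.

Suppose that $S<R$, and group the parameters by circle. The moments that avoid a circle $\rho$ do not depend on its parameters, and they have a regular point by Proposition~\ref{prop:rank} with $\RR'=\RR\setminus\{\rho\}$. Lemma~\ref{lem:blocks} therefore applies. For generic $(\theta,x)$, every $x'$ in the fiber satisfies $\Phi_{w,\theta'}(x')=\Phi_{w,\theta'}(x)$ for all $\theta'$.

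Given any shells $s_1,s_2,s_3$, possibly equal, choose $\theta'$ so that the group $\RR_j$ of Lemma~\ref{lem:groups} sees only shell $s_j$, with parameter $(1,1)$, for $j=1,2,3$. By admissibility, each mode of shell $s_j$ is then a fixed linear combination of the pixels on $\RR_j$. Hence $\Psi(x')=\Psi(x)$, and Proposition~\ref{prop:resolved} shows that the fiber is one orbit.

Let $\mathcal G$ be the set of $(w,\theta,x)$ whose fiber consists of regular points and, if $S<R$, is one orbit. It is constructible by Chevalley's theorem, and its slice over every admissible $w$ is dense. So $\mathcal G$ is dense, and it contains a set $\{P(w,\theta,x)\ne0\}$ for some nonzero polynomial $P$. View $P$ as a polynomial in $x$, and pick a nonzero coefficient $P_0(w,\theta)$. By non-resonance and Lemma~\ref{lem:siegel}, the restriction of $P_0$ to the curve~\eqref{eq:curve} is a nonzero analytic function of $a\in(0,\infty)$. Its zeros form a closed discrete set. For any other $a$, the polynomial $P$ is not identically zero on $V_\C$, and hence not on $V$.

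It remains to return to real orbits. Suppose that $\gamma\in O(3,\C)$ maps one real volume with a frame to another. The degree-one components of a real volume are $\I$ times real linear forms. So $\gamma$ maps a real basis to a real basis, and $\gamma\in O(3)$.
\end{proof}

\subsection{The square detector}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
For grid points $p,p'$ and $(s,p)\ne(s',p')$, the expression $\kappa_s^2|p-c|^2-\kappa_{s'}^2|p'-c|^2$ is a nonzero polynomial in $c$. The first claim holds when $c$ avoids the zeros of these polynomials and the lines through two grid points.

For the second claim, note that a circle meets each row at most twice, so $\mu\le2L$. Let $K\le A$ be the number of lines that join $c$ to a grid point other than $c$. A line that contains two grid points has a primitive integer direction. If its sup norm is $k$, the line contains at most $L/k+1$ grid points. At most $4k$ lines through $c$ have a given $k$, and a line with more than eight grid points has $k\le L/8$. Counting first eight points on each line, and then the excess, gives
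\[
L^2\le8K+\sum_{k\le L/8}4k\cdot\frac Lk\le8K+\frac{L^2}2 .
\]
Thus $A\ge L^2/16$, and the claim follows.

For the third claim, the squared radii are rational, which gives non-resonance. If $L$ is odd, they are the positive integers $j^2+k^2$ with $0\le j,k\le(L-1)/2$. If $L$ is even, they are the numbers $(j^2+k^2)/4$ with odd $j,k\in[1,L-1]$. By Landau's theorem~\cite{landau1908}, the number of sums of two squares up to $T$ is asymptotic to a constant times $T/\sqrt{\log T}$. An integer is such a sum exactly when its double is, so asymptotically half of these sums are odd. The sums of two odd squares are the doubles of the odd sums. In both cases, $R$ lies between two such counts with $T\asymp L^2$.
\end{proof}

\subsection{Sample complexity}

The passage from moments to sample complexity follows~\cite{bandeira2020,bandeira2023}.

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
The trace of the second moment is a positive definite quadratic form on $V$. Indeed, if it vanished at $h\neq0$, the whole line $x+\R h$ would have the same moments. We claim that
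\begin{equation}\label{eq:lipschitz}
d(x',x)\le C\|\Phi(x')-\Phi(x)\|\qquad\text{for all }x'\in V .
\end{equation}
Otherwise $\|\Phi(x'_j)-\Phi(x)\|/d(x'_j,x)\to0$ along some sequence. The quadratic growth of the trace makes the sequence bounded, and then uniqueness gives $d(x'_j,x)\to0$. Replace $x'_j$ by the point of its orbit closest to $x$. Then $x'_j-x$ is normal to the orbit of $x$, and a limit point of $(x'_j-x)/\|x'_j-x\|$ is a unit normal vector in the kernel of the Jacobian. This contradicts Theorem~\ref{thm:main}.

The debiased empirical moments $\hat\Phi$ satisfy $\E\|\hat\Phi-\Phi(x)\|^2\le C\sigma^6/N$. Let $\hat x$ minimize $\|\Phi(\cdot)-\hat\Phi\|$. Then $\|\Phi(\hat x)-\Phi(x)\|\le2\|\hat\Phi-\Phi(x)\|$, and~\eqref{eq:lipschitz} gives the upper bound.

The volumes $x$ and $\tilde x$ are distinct and have the same frame, so their orbits differ. By (P1), their noiseless observations have the same first two moments. Subtract the common mean. Let $K$ bound the norms of the centered vectors, and let $\delta_j$ be the difference between their $j$-th moment tensors. Jensen's inequality bounds the density $p_x$ of the centered observation from below by $e^{-K^2/2\sigma^2}\varphi_\sigma$, where $\varphi_\sigma$ is the density of the noise. Hence
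\[
\chi^2(p_{\tilde x},p_x)\le e^{K^2/2\sigma^2}\int\frac{(p_{\tilde x}-p_x)^2}{\varphi_\sigma}=e^{K^2/2\sigma^2}\sum_{j\ge3}\frac{\|\delta_j\|^2}{j!\,\sigma^{2j}}\le C\sigma^{-6}.
\]
The Kullback--Leibler divergence for $N$ observations is therefore at most $CN/\sigma^6$. The Bretagnolle--Huber inequality completes the proof.
\end{proof}

\section{Pixel responses, radial profiles, and shifts}\label{sec:ext}

Point samples and infinitely thin shells are idealizations. Both can be dropped if the pixel response is generic. Let $\nu_1,\ldots,\nu_S$ be linearly independent finite real measures with compact support in $(0,\infty)$, and replace~\eqref{eq:image} by
\[
I_{g,x}=\sum_{s,m}x_s[m](g)\,e_{s,m},\qquad e_{s,m}(v)=\frac1{2\pi}\iint e^{\I m\phi}e^{\I\kappa\omega_\phi\cdot v}\,d\phi\,d\nu_s(\kappa).
\]
Point masses give the previous model, and smooth densities give rapidly decaying bandlimited volumes. Let $\Omega\subset\R^2$ be a nonempty bounded open set, such as the square occupied by one pixel. All pixels share a known real response $\chi\in L^2(\Omega)$:
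\begin{equation}\label{eq:response}
y[u]=\int_\Omega I_{g,x}(au+v)\chi(v)\,dv+\varepsilon[u].
\end{equation}
The model depends on $\chi$ only through the finite array $\theta_{u,s,m}(\chi)=\int_\Omega e_{s,m}(au+v)\chi(v)\,dv$. We say that a property holds for \emph{generic} $\chi$ if it holds outside the zero set of a polynomial in this array that does not vanish for all $\chi$. Such responses form an open dense set.

\begin{thm}\label{thm:response}
Assume~\eqref{eq:standing}. Fix any profiles as above, any $a>0$, and any set $U$ of $n\ge24B+14$ pixels. For generic $\chi$, the first three moments of~\eqref{eq:response} determine the orbit of a generic volume if $S<n$, and determine it up to finitely many choices if $S=n$. If $S>n$, no volume is identifiable for any $\chi$.
\end{thm}

\begin{proof}
If $S>n$, some nonzero volume with constant shells is annihilated by all $n$ pixels. It is fixed by every rotation, so it is invisible.

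Let $S\le n$. We first show that the functions $v\mapsto e_{s,m}(au+v)$ are linearly independent on $\Omega$. A relation with coefficients $\lambda_{u,s,m}$ extends to $\R^2$ by analyticity. Write $\nu_s=\beta_s\nu$, where $\nu=\sum_s|\nu_s|$. By uniqueness of the Fourier transform, for $\nu$-almost every $\kappa$ and all $\phi$,
\[
\sum_u\Big(\sum_{s,m}\lambda_{u,s,m}\beta_s(\kappa)e^{\I m\phi}\Big)e^{\I a\kappa\,u\cdot\omega_\phi}=0 .
\]
Put $t=e^{\I\phi}$ and regard $u$ as a complex number. The exponentials become $\exp(\I a\kappa(\bar ut+u/t)/2)$, and the relation extends to all $t\ne0$. These functions are linearly independent over $\C(t)$. Indeed, their logarithmic derivatives are rational, so differentiating a shortest relation would make the ratio of two of them rational, whereas each such ratio has an essential singularity. Therefore $\sum_s\lambda_{u,s,m}\nu_s=0$ for all $u$ and $m$, and $\lambda=0$.

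It follows that the arrays $\theta(\chi)$ form a real subspace whose complex span is the space of all arrays. Such a subspace is dense, so we may argue with a generic complex array. The arrays include those of~\eqref{eq:free} for an auxiliary detector of $n$ points with distinct radii and directions, and for any auxiliary shell radii. That detector has $R=A=n$ and $\mu=1$. Proposition~\ref{prop:rank} thus supplies a regular point for the moments of all pixels and, if $S<n$, for the moments that omit any one pixel.

Lemma~\ref{lem:fiber} gives finiteness. If $S<n$, apply Lemma~\ref{lem:blocks} with one block for each pixel. Three pixels of an arbitrary array can read any three modes, so the fiber has constant resolved moments. Proposition~\ref{prop:resolved} gives uniqueness. The return to real orbits is the same as before.
\end{proof}

For a prescribed response, and for images that are not centered, we obtain a weaker conclusion. Let $\chi_0$ and $\pi_0$ be compactly supported probability measures on $\R^2$. With the images~\eqref{eq:image}, consider
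\begin{equation}\label{eq:shifts}
y[u]=\int I_{g,x}(au+\tau t+\tau'v)\,d\chi_0(v)+\varepsilon[u],\qquad t\sim\pi_0 .
\end{equation}
The shift $t$ is unobserved and is drawn independently for each image, while $\chi_0,\pi_0,\tau,\tau'$ are known.

\begin{cor}\label{cor:shifts}
Under the hypotheses of Theorem~\ref{thm:main}, let $a$ be outside the exceptional set. For almost every $(\tau,\tau')\in\R^2$, the first three moments of~\eqref{eq:shifts} determine a generic volume up to finitely many orbits.
\end{cor}

\begin{proof}
The moments are invariant polynomials in $x$ whose coefficients are entire in $(\tau,\tau')$. At $(0,0)$, some minor of order $D-3$ of the Jacobian is nonzero at a volume with a frame. That minor is then nonzero for almost every $(\tau,\tau')$, and Lemma~\ref{lem:fiber} applies.
\end{proof}

\section{Discussion}

\paragraph{Higher moments.}
For cyclic shifts, it is conjectured in~\cite{bendory2022} that each additional moment increases the attainable resolution, without bound. Rotations about a fixed center behave differently. In the range~\eqref{eq:angular}, the third moment already reaches the limit on the number of shells that applies to noiseless data with known orientations. The reason is that a rotation never changes the distance from a pixel to the center. Random shifts do change it, so Theorem~\ref{thm:limit} does not apply to~\eqref{eq:shifts}. Three moments are still limited to $O(L^6)$ coefficients in that model, but higher moments may go further.

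\paragraph{Super-resolution of images.}
The same obstruction bears on the 2-D problem raised in~\cite{bendory2022}. There, a count of bispectrum entries suggested that order $M^{2/5}$ samples might identify a randomly rotated image with $M$ steerable coefficients. If one angular frequency carries more radial functions than there are samples, some combination of them vanishes on every circle of pixels. In a basis with order $\sqrt M$ radial functions per frequency, at least order $\sqrt M$ point samples are therefore necessary.

\paragraph{Stability and computation.}
We have no control over how the constant in Theorem~\ref{thm:sample} grows with $L$, and it may grow very fast. The exceptional pixel sizes are not explicit, and the estimator solves a non-convex problem. The results thus say what the data determine, and not what can be recovered from a dataset of practical size. Finding the resolution that can be reached with polynomially many images, and in polynomial time, is the natural next problem. Uniqueness also remains open in the boundary case $S=R$ and in the setting of Corollary~\ref{cor:shifts}.

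\appendix

\section{Proofs of Lemmas~\ref{lem:reference} and~\ref{lem:two}}\label{app:reference}

Put $\zeta=\omega_1+\I\omega_2$, and define harmonics of degree $j$ by
\[
Q_1^{(j)}=\zeta^j,\qquad Q_2^{(j)}=\bar\zeta^j,\qquad Q_3^{(j)}=\omega_3\zeta^{j-1},
\]
with the convention $Q_3^{(0)}=0$. We use the following spanning property:
\begin{equation}\label{eq:span}
H\in\HH_\ell\ \text{ and }\ \big(Q_r^{(j)}Q_{r'}^{(k)},H\big)=0\ \text{ for all }r,r'\le3,\ j+k=\ell\qquad\Longrightarrow\qquad H=0 .
\end{equation}
For $\ell\ge2$ it is enough to take $j,k\ge1$, and for $\ell=1$ it is enough to take $j=1$. Indeed, these products include all monomials of degree $\ell$ in $\zeta,\bar\zeta,\omega_3$ that are at most linear in $\omega_3$. Those monomials span the forms of degree $\ell$ modulo $\omega_3^2+\zeta\bar\zeta$, so their degree-$\ell$ components span $\HH_\ell$.

\begin{proof}[Proof of Lemma~\ref{lem:reference}]
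For $t\ne0$, multiply every component of degree $\ell$ by $t^\ell$, and divide the $m$-th mode by $t^{|m|}$. This replaces $F_r[m]$ by $\sum_{\ell\ge|m|}t^{\ell-|m|}F_r^{(\ell)}[m]$. The resulting moment map $\Psi_t$ is polynomial in $t$. For $t\ne0$ it differs from $\Psi$ by invertible linear changes of coordinates that commute with rotations. By semicontinuity of the rank, it suffices to find a regular point of $\Psi_0$, whose entries are the moments of the functions $F_r^{(|m|)}[m]$.

Take $F_r=\sum_{j\le B}Q_r^{(j)}$ for $r\le3$, and $F_r=0$ for $r>3$. This point has a frame. Let $H$ be in the kernel of the Jacobian of $\Psi_0$. The first moments give $H_r^{(0)}=0$. The second moments of the modes $\pm1$ give
\[
\big(H_r^{(1)},F_{r'}^{(1)}\big)+\big(F_r^{(1)},H_{r'}^{(1)}\big)=0 .
\]
For $r,r'\le3$, this says that the linear map $F_r^{(1)}\mapsto H_r^{(1)}$ is skew. After subtracting an infinitesimal rotation we may assume that $H_r^{(1)}=0$ for $r\le3$. The same equation then gives $H_r^{(1)}=0$ for all $r$.

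Let $\ell\ge2$, and suppose that $H$ vanishes in all degrees below $\ell$. By (P2), the third moments with modes $(j,k,-\ell)$, where $j+k=\ell$ and $j,k\ge1$, give $(Q_r^{(j)}Q_{r'}^{(k)},H_{r''}^{(\ell)})=0$. So $H_{r''}^{(\ell)}=0$ by~\eqref{eq:span}. By induction $H=0$, and the point is regular.

For the last assertion, take $F_r=\sum_jt^jQ_r^{(j)}$. Then $t^{-j}F_r[j]\to Q_r^{(j)}[j]$ as $t\to0$. By (P1) and (P2), the rescaled entry of $T_FH$ with modes $(-\ell,j,k)$, $j+k=\ell$, tends to a nonzero multiple of $(Q_r^{(j)}Q_{r'}^{(k)},H^{(\ell)})$. The limiting map is injective by~\eqref{eq:span}. Hence $T_F$ is injective for small $t\ne0$, and therefore for generic $F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Write $Z_{\ell,m}=k_mH^{(\ell)}+k'_mH'^{(\ell)}$, so that $\psi=\sum Z_{\ell,m}[m]$, summed over the allowed pairs. If $\psi=0$, then all these $Z_{\ell,m}$ vanish by (P1), and~\eqref{eq:det} gives $H^{(\ell)}=H'^{(\ell)}=0$ for $\ell\ge2$. It remains to show that pairing with the products is injective on the finite-dimensional space of all $\psi$. This is an open condition on $F$, so one example suffices.

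For $r\le3$, take $F_r=\sum_jt^jQ_r^{(j)}$ and $F_{r+3}=\sum_j(2t)^jQ_r^{(j)}$. As $t\to0$,
\begin{gather*}
t^{-j}F_r[j]\to Q_r^{(j)}[j]\quad(0\le j\le B),\qquad t^{-1}F_r[-1]\to Q_r^{(1)}[-1],\\
t^{-j}\big(F_{r+3}[j-2]-2^{j-2}F_r[j-2]\big)\to3\cdot2^{j-2}\,Q_r^{(j)}[j-2]\quad(2\le j\le B).
\end{gather*}
By semicontinuity, it is enough to prove that $\psi=0$ whenever $\psi$ is orthogonal to all products of two of these limits.

By (P1) and (P2), the product $Q_r^{(j)}[j]\,Q_{r'}^{(k)}[k]$ with $j+k=\ell$ pairs only with the term $Z_{\ell,-\ell}[-\ell]$. So~\eqref{eq:span} gives $Z_{\ell,-\ell}=0$ for $0\le\ell\le B$.

Next consider $Q_r^{(j)}[j-2]\,Q_{r'}^{(k)}[k]$ with $j\ge1$ and $j+k=\ell$. It pairs only with terms of mode $2-\ell$ and degree at most $\ell$. These come from $Z_{\ell,2-\ell}$ and, if $\ell\ge2$, from $Z_{\ell-2,2-\ell}$, which we have just shown to vanish. So~\eqref{eq:span} gives $Z_{\ell,2-\ell}=0$ for $1\le\ell\le B$.

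Now~\eqref{eq:det} removes all components of degree $\ell\ge2$. The remaining terms come from $Z_{0,0}$ and $Z_{1,\pm1}$, and these are zero as well. Thus $\psi=0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:resolved}}\label{app:resolved}

The set of $x$ for which the conclusion fails is constructible. Suppose that it is dense. Then we can fix a generic triple $F=(x_1,x_2,x_3)$ for which the conclusion fails on a dense set of $(x_4,\ldots,x_S)$. By Lemmas~\ref{lem:fiber} and~\ref{lem:reference}, we may assume that $F$ has a frame, that $T_F$ is injective, and that only finitely many orbits of triples share the resolved moments of $F$.

For each of these $x$, choose $x'\notin O(3,\C)x$ with $\Psi(x')=\Psi(x)$. By~\eqref{eq:kam}, the degree-one components of the first three shells have the same Gram matrix in $x$ and in $x'$. After moving $x'$ within its orbit, we may assume that $x_r'^{(1)}=x_r^{(1)}$ for $r\le3$. An orbit contains at most one triple with this normalization, so $F'=(x'_1,x'_2,x'_3)$ takes finitely many values. We pass to a dense set of $(x_4,\ldots,x_S)$ on which $F'$ is constant.

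The third moments give $T_{F'}x'_s=T_Fx_s$ for $s\ge4$. The values of $x_4$ span $\HH_{\le B}$, so the image of $T_{F'}$ contains that of $T_F$. Comparing dimensions, we see that $T_{F'}$ is injective and that the images are equal. Therefore
\[
x'_s=\Lambda x_s\quad(s\ge4),\qquad\Lambda=T_{F'}^{-1}T_F .
\]
By density, the identity $\Psi(F',\Lambda x_4,\Lambda x_5,\Lambda x_6)=\Psi(F,x_4,x_5,x_6)$ between the moments of six shells holds for all $x_4,x_5,x_6\in\HH_{\le B}$.

Let $\Pi_\ell$ be the projection onto $\HH_\ell$. Applying~\eqref{eq:kam} to shells $4$ and $5$ gives $\Lambda^T\Pi_\ell\Lambda=\Pi_\ell$, where the transpose refers to $(\cdot,\cdot)$. Summing over $\ell$ gives $\Lambda^T=\Lambda^{-1}$, so $\Lambda$ preserves every $\HH_\ell$. It is the identity on $\HH_0$ by the first moments. It is the identity on $\HH_1$ by the second moments of shell $4$ with the common frame.

Suppose that $\Lambda$ is the identity in all degrees below $\ell$, where $\ell\ge2$. Take $x_4\in\HH_1$, $x_5\in\HH_{\ell-1}$ and $x_6\in\HH_\ell$. By (P2), $(x_4x_5,\Lambda x_6-x_6)=0$. By Euler's identity, every harmonic of degree $\ell$ is a sum of products $x_4x_5$ of this kind. So $\Lambda x_6=x_6$, and by induction $\Lambda$ is the identity.

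Finally, \eqref{eq:kam} for shells $r\le3$ and $4$ gives $(x'_r-x_r,x_4)=0$ for all $x_4$. Hence $F'=F$ and $x'=x$, a contradiction. \qed

\section{Derivation of Lemma~\ref{lem:siegel}}\label{app:bessel}

We recall the argument from differential Galois theory; see~\cite{vdp2003} for background. The function $J_0(\xi_jz)$ solves $Y''+Y'/z+\xi_j^2Y=0$. The Galois group of this equation over $\C(z)$ is $SL_2(\C)$~\cite{kolchin1968}. The joint Galois group $G\subset SL_2(\C)^k$ of the $k$ equations therefore maps onto each factor. By the Goursat--Kolchin--Ribet argument~\cite[Section~1.8]{katz1990}, it is the whole product if it maps onto each pair of factors.

Suppose that this fails for a pair $j\ne j'$. By Goursat's lemma, the image of $G$ in $PGL_2\times PGL_2$ is then the graph of an automorphism, and every such automorphism is inner. The symmetric squares of the two equations are thus isomorphic as differential modules. Their exponential parts at infinity are $\{0,\pm2\I\xi_jz\}$ and $\{0,\pm2\I\xi_{j'}z\}$. These sets are invariants of the modules, and they differ. Hence $G=SL_2(\C)^k$.

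Since $J_1=-J_0'$, the $2k$ functions generate a differential field over $\C(z)$. The subgroup of $G$ that fixes this field is a product of $k$ stabilizers of nonzero vectors, and it has dimension $k$. By the Galois correspondence, the field has transcendence degree $3k-k=2k$ over $\C(z)$. \qed

\end{document}
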